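# Minimax Rates and Dimension Thresholds for Conditional Functional Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a conditional functional graphical model, the dependence among $p$ random functions changes with a covariate and is encoded by the conditional precision operator. We determine the minimax rate for estimating this operator under the assumptions of Lee, Ji, Li, Constable, and Zhao (2023), up to constants and jointly in the sample size, the number of nodes, and the degree. The rate has three phases. It is attained by convex programming, without conditions on eigenvalue gaps or decay. For a fixed graph size, its exponent is more than five times the exponent previously available. For Hölder-continuous covariate effects and sufficiently smooth curves, we also find the exact polynomial order of $p$ at which consistent estimation of a dense graph becomes impossible.

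**Keywords:** Conditional precision operator; Debiasing; Functional data; Graphical model; Minimax lower bound; Reproducing kernel Hilbert space.

## 1. Introduction

Brain imaging studies record one curve per region for each subject, together with covariates such as age or a test score. To describe how the network of regions depends on a covariate, Lee et al. (2023) introduced the conditional functional graphical model and the conditional precision operator (CPO), whose nonzero blocks are the edges.

Their main result, Theorem 6, bounds the largest blockwise Hilbert–Schmidt error of a regularized plug-in estimator. However the estimator is tuned, this bound is at least of order $p^{1/2}n^{-\beta/(16\beta+16)}$, where $n$ is the sample size and $\beta\in(0,1)$ measures smoothness in the covariate. Small eigenvalue gaps enlarge it further. We ask what the best possible rate is, and how many nodes a sample of size $n$ can support. Two lines of research bear on these questions.

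The first concerns graphs of random functions. Li and Solea (2018), Qiao, Guo, and James (2019), and Zhao et al. (2024) studied such graphs without covariates. Waghmare, Masak, and Panaretos (2025) estimated the unconditional precision operator under an incoherence condition. Li, Yan, and Zhang (2026) obtained minimax rates for interaction operators, with known reference covariances and no covariate. In the conditional setting, Mapelli et al. (2026) proposed neighborhood selection, and Zhang et al. (2026) proved consistency for Cox processes at a fixed truncation level. We know of no minimax result for the CPO. Its distinguishing difficulty is that the marginal covariances are compact, unknown, and dependent on the covariate.

The second concerns precision matrices of random variables, and it supplies several of our tools. We use the constrained minimization of Cai, Liu, and Luo (2011), the bias correction of Janková and van de Geer (2015), and control of the largest noise coordinates in the spirit of Bellec, Lecué, and Tsybakov (2018). For dense matrices, Eldan (2011) showed that estimating one entry can require a sample size proportional to the dimension. Kong and Valiant (2018) replaced an inverse covariance by unbiased estimates of polynomials, an idea we also use. See Chang and Kuchibhotla (2026) and Lu (2026) for recent work on dense problems.

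Our contributions are as follows. In theory, we give matching upper and lower bounds under the assumptions of Lee et al. (2023). Without sparsity, the CPO is consistently estimable over their model class if and only if $p=o(n^{\beta/(4\beta+2)})$. We then find the corresponding dimension exponent for Hölder covariate effects. In method, we give a correlation estimator that is accurate in two norms at once, which is what the sharp dependence on the degree requires. In computation, both of our procedures reduce to convex programs or matrix operations in the span of the observed curves.

Sections 2 and 3 set out the model and its operators. Section 4 constructs the estimators, and Section 5 states the results. The Appendix contains all proofs.

## 2. Model

Let $X=(X_1,\dots,X_p)$ take values in a product of infinite-dimensional separable Hilbert spaces $\mathbb H_i$, and let $Y$ be a covariate. We observe iid copies $(X^t,Y^t)$, $t=1,\dots,n$, with $n\ge3$.

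**Definition 1** (Lee et al. 2023).—The conditional graph $\mathsf E^y$ omits the pair $i\ne j$ if and only if $X_i$ and $X_j$ are independent given $X_{-(i,j)}$ and $Y=y$.

**Assumption 1.**—For every $y$, the law of $X$ given $Y=y$ is centered Gaussian, and $E(\|X_i\|^2\mid y)\le1$ for all $i$.

The bound one is a normalization. We fix $k\in\{2,\dots,p\}$ such that every node of $\mathsf E^y$ has fewer than $k$ neighbors. Taking $k=p$ imposes no sparsity.

## 3. Linear Operators

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. The $j$th block column of the identity is $I_j$. Constants $L\ge1$ and $M\ge2$ are fixed throughout, and $\lesssim$ hides factors that do not depend on $(n,p,k)$.

Let $V^y_{ij}=E(X_i\otimes X_j\mid y)$ and $D_i^y=V_{ii}^y$. Let $A^y$ be block diagonal with blocks $(D_i^y)^{1/2}$.

**Assumption 2.**—For every $y$ and $i\ne j$, we have $V_{ij}^y=D_i^yR_{ij}^yD_j^y$ with $\|R^y_{ij}\|_2\le L$. With $R_{ii}^y=0$ and $K^y=A^yR^yA^y$, the correlation operator $C^y=I+K^y$ satisfies $C^y\succeq I/M$.

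The first part restates Assumption 4 of Lee et al. (2023). They derive a lower bound on $C^y$ from their Assumptions 4 and 5, and it does not appear in their rate. When $p$ grows this bound must be uniform, so we state it explicitly.

The CPO is $P^y=(C^y)^{-1}$. By their Theorem 1, $(i,j)\in\mathsf E^y$ if and only if $P^y_{ij}\neq0$. We write $\mathsf E^y(\rho)$ for the set of edges with $\|P_{ij}^y\|_2>\rho$.

Let $\kappa$ be a kernel with $\kappa(y,y)\le1$ and reproducing kernel Hilbert space $\mathscr H$. Put $\kappa_y=\kappa(\cdot,y)$ and $T=E(\kappa_Y\otimes\kappa_Y)$.

**Assumption 3.**—There is $\beta\in(0,1)$ such that, for all $i,j$ and every Hilbert–Schmidt $B$, the function $y\mapsto\langle V_{ij}^y,B\rangle$ equals $T^\beta g$ for some $g$ with $\|g\|_{\mathscr H}\le L\|B\|_2$.

This follows from their Assumptions 2 and 6. Our Theorem 1 needs no counterpart of their Assumptions 7 and 8.

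## 4. Estimation

We fix the target value $y$ and omit the superscript $y$ from population operators.

### 4.1. General Kernels

Put $\ell_0=1+\log(p/k)$ and $\ell_1=1+\log p$, and suppose $\ell_1\le n$. For $m=0,1$, let
$$\lambda_m=(\ell_m/n)^{1/(2\beta+1)},\qquad \varepsilon_m=\lambda_m^\beta .$$
For a block column $\Theta$, write $|\Theta|_1=\sum_i\|\Theta_i\|_2$ and $|\Theta|_{(k)}=\max_{|S|\le k}\|\Theta_S\|_2$.

1. With $\hat T$ the sample version of $T$, form the kernel ridge estimates
$$\hat V_{ij}(\lambda)=\sum_t w_t\,X_i^t\otimes X_j^t,\qquad w_t=n^{-1}\langle(\hat T+\lambda)^{-1}\kappa_y,\kappa_{Y^t}\rangle .$$
Let $\hat V_{ij}$ be the projection of $\hat V_{ij}(\lambda_0)$ onto the Hilbert–Schmidt ball of radius $c_0\varepsilon_1$ around $\hat V_{ij}(\lambda_1)$.

2. Obtain $\hat D_i$ by clipping the eigenvalues of $\hat V_{ii}$ to $[0,1]$. For $i<j$, take
$$\hat R_{ij}\in\arg\min_{\|B\|_2\le L}\|\hat V_{ij}-\hat D_iB\hat D_j\|_2,\qquad \hat K_{ij}=\hat K_{ji}^*=\hat D_i^{1/2}\hat R_{ij}\hat D_j^{1/2}.$$
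Set $\hat K_{ii}=0$ and $\hat C=I+\hat K$.

3. For each $j$, let $\hat Q_j$ minimize $|\Theta|_1$ subject to $|\hat C\Theta+\hat KI_j|_{(k)}\le M\zeta$. Take $\hat Q_j=0$ if this is infeasible. Put $\hat U_j=I_j+\hat Q_j$.

4. Output
$$\hat P_{ij}=I_i^*\hat U_j+\hat U_i^*I_j-\hat U_i^*\hat C\hat U_j,\qquad \hat{\mathsf E}(\rho)=\{(i,j):i\ne j,\ \|\hat P_{ij}\|_2>\rho\}.$$

Projecting each block onto the spans of the observed curves preserves feasibility and does not increase either objective. Steps 2 and 3 are therefore finite-dimensional convex programs.

### 4.2. Hölder Covariate Effects

Suppose $Y\in[0,1]^q$ and the covariance is Hölder continuous of order $b$ in $y$. Put $\nu=q/b$. For a target accuracy $\delta$, set $\epsilon=(\delta/p)^2$.

1. Keep the observations with $|Y^t-y|^b\le\epsilon$. Divide them into order $\log n$ groups. Divide each group into batches $0,\dots,m_*$ of size $N$, where $m_*\asymp\log n$ and $N\asymp n\epsilon^\nu/\log^2n$. Return zero if there are too few observations.

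2. Within a group, let $\hat D_i$ be the sample covariance of $X_i$ in batch 0, and let $\hat S$ be block diagonal with blocks $(\hat D_i+\epsilon)^{1/2}$. Give an eigenvector of $\hat D_i+\epsilon$ with eigenvalue $\mu$ the *level* $\lfloor\log_2(4/\mu)\rfloor_+$. In this eigenbasis, define a mask $\mathcal M$ that keeps only the entries joining different nodes with levels summing to at most $\log_2(1/\epsilon)$.

3. With $\hat V^{(m)}$ the sample covariance of $X$ in batch $m$, put
$$G_m=I-\frac{I+\mathcal M(\hat S^{-1}\hat V^{(m)}\hat S^{-1})}{2M},\qquad \tilde P=\frac1{2M}\sum_{m=0}^{m_*}G_1\cdots G_m .$$

4. For each $i\neq j$, let $\check P_{ij}$ be the group estimate $\tilde P_{ij}$ around which the smallest ball contains more than half of the group estimates. This is the usual median device; see Hsu and Sabato (2016).

## 5. Asymptotic Theory

### 5.1. Minimax Rate of the CPO and Graph Recovery

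We begin with a deterministic bound for Steps 2–4 of Section 4.1. It holds for any self-adjoint finite-rank input $\hat V$. Put
$$e_{ij}=\|\hat V_{ij}-V_{ij}\|_2+\|\hat V_{ii}-V_{ii}\|_2+\|\hat V_{jj}-V_{jj}\|_2 .$$

**Proposition 1.**—Suppose Assumptions 1 and 2 hold, and
$$\max_{i,j}e_{ij}\le\delta_1,\qquad \max_{|S|,|S'|\le k}\ \sum_{i\in S,\,j\in S'}e_{ij}^2\le k^2\delta_0^2. \tag{1}$$
There is $c_1=c_1(L)$ such that, if $\zeta=c_1k\sqrt{\delta_0}\le1/(18M)$, then
$$\max_{i,j}\|\hat P_{ij}-P_{ij}\|_2\lesssim\sqrt{k\delta_1}+\min(k\sqrt{\delta_0},\,k^3\delta_0).$$

The next two theorems show that the minimax rate is
$$r_n=\sqrt{k\varepsilon_1}+\min\big(k\sqrt{\varepsilon_0},\ k^3\varepsilon_0\big). \tag{2}$$

**Theorem 1.**—Suppose Assumptions 1–3 hold. For every $\eta\in(0,1)$ there are constants $c_0,c_2,c_3$, depending only on $(\eta,L,M)$, with the following property. If $\zeta=c_2k\sqrt{\varepsilon_0}$ and $\rho=c_3r_n\le1$, then with probability at least $1-\eta$,
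$$\max_{i,j}\|\hat P_{ij}-P^y_{ij}\|_2\le\rho,\qquad \mathsf E^y(2\rho)\subseteq\hat{\mathsf E}(\rho)\subseteq\mathsf E^y .$$

In particular, suppose $r_n\to0$ and the weakest edge is of larger order than $r_n$. Letting $\eta\to0$ slowly gives $\Pr(\hat{\mathsf E}=\mathsf E^y)\to1$.

**Theorem 2.**—There are a law of $Y$, a kernel, and $c_4>0$, none depending on $(n,p,k)$, with the following property. For all $(n,p,k)$ there is a point $y$ such that, with $\rho=c_4\min(r_n,1)$,
$$\inf_{\hat P}\sup\Pr\Big(\max_{i\ne j}\|\hat P_{ij}-P_{ij}^y\|_2\ge\rho\Big)\ge0.1,\qquad \sup_{\hat{\mathsf E}}\inf\Pr\big(\mathsf E^y(\rho)\subseteq\hat{\mathsf E}\subseteq\mathsf E^y\big)\le0.9 .$$
The inner extrema are over laws with degree below $k$ that satisfy Assumptions 1–3. They may be restricted further to laws satisfying all of Assumptions 1–8 of Lee et al. (2023).

Three comments follow. First, ignoring logarithms and writing $\varepsilon=n^{-\beta/(2\beta+1)}$, the rate has three phases.

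| Range of $k$ | Minimax rate |
|---|---|
| $k\le\varepsilon^{-1/5}$ | $\sqrt{k\varepsilon}$ |
| $\varepsilon^{-1/5}\le k\le\varepsilon^{-1/4}$ | $k^3\varepsilon$ |
| $\varepsilon^{-1/4}\le k\le\varepsilon^{-1/2}$ | $k\sqrt\varepsilon$ |

Since $\varepsilon_1\le k\varepsilon_0$, consistent estimation is possible exactly when $k^2\varepsilon_0\to0$. For bounded degree, this means $\log p=o(n)$.

Second, in the notation of Lee et al. (2023), their bound is $\epsilon_2^{-1}p\delta_y+\epsilon_2$, where
$$\delta_y\ge\epsilon_1^{-3/2}(\epsilon_Y^{-1}n^{-1/2}+\epsilon_Y^\beta)+\epsilon_1^{1/2}.$$
Minimizing over the three ridge parameters gives the order $p^{1/2}n^{-\beta/(16\beta+16)}$ quoted in Section 1. For fixed $p$, (2) improves this to $n^{-\beta/(4\beta+2)}$. For $k=p$, it enlarges the range of consistency from at most $p=o(n^{\beta/(8\beta+8)})$ to $p=o(n^{\beta/(4\beta+2)})$.

Third, Theorem 2 concerns a least favorable kernel, covariate law, and evaluation point. It shows that these assumptions admit no better theorem. Additional structure can give faster rates, as we show next.

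### 5.2. Dimension Threshold Under Hölder Continuity

This subsection assumes no sparsity, and it replaces Assumption 3 by the following.

**Assumption 4.**—The density of $Y$ on $[0,1]^q$ is at least $1/L$. There are $b\in(0,1]$ and $a\in(0,1/2]$ such that, for all $i,j,y,y'$ and $u>0$,
$$\|V_{ij}^y-V_{ij}^{y'}\|_2\le L|y-y'|^b,\qquad C^y\preceq MI,\qquad \operatorname{tr}\{D_i^y(D_i^y+u)^{-1}\}\le Lu^{-a}.$$

Suppose the variance beyond the first $d$ coordinates is $O(d^{-\gamma})$, as in Assumption 7 of Lee et al. (2023). Then the trace is at most $d+O(d^{-\gamma}/u)$, so we may take $a=1/(1+\gamma)$. The range $a\le1/2$ covers Brownian motion and smoother processes. We allow $q=\nu=0$, which is the unconditional model.

**Theorem 3.**—Suppose Assumptions 1, 2, and 4 hold, and
$$\delta=\Big(\frac{p^{1+a+2\nu}\log^8n}{n}\Big)^{1/(2+2a+2\nu)}$$
is below a sufficiently small constant. Then, for suitable constants in Section 4.2, $\max_{i\ne j}\|\check P_{ij}-P^y_{ij}\|_2\lesssim\delta$ with probability at least $1-1/n$.

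**Theorem 4.**—Let $Y$ be uniform and fix $y$. Over the laws satisfying Assumptions 1, 2, and 4:

(i) For every $p\ge2$, every estimator of $P^y_{12}$ has Hilbert–Schmidt error $\gtrsim n^{-1/(2+2a+2\nu)}$ with probability at least $0.1$ under some law.

(ii) If $p\ge n^\omega$ for a fixed $\omega>1/(1+a+2\nu)$, there is $c_5>0$ such that every test of $P^y_{12}=0$ against $\|P^y_{12}\|_2\ge c_5$ has worst-case error probabilities summing to at least $1-o(1)$.

The critical graph size is therefore $p=n^{1/(1+a+2\nu)+o(1)}$. Below it, all edges are estimated consistently. Above it, even one prespecified edge of constant strength cannot be detected. For fixed $p$, Theorem 3 is optimal up to logarithms. We do not claim that its joint rate is optimal between these two regimes.

### 5.3. Partially Observed Random Functions

Suppose only reconstructions $\tilde X_i^t$ of the curves are available. We use a condition of the same form as Equation (17) of Lee et al. (2023).

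**Corollary 1.**—Suppose Assumptions 1–3 hold, $n^{-1/2}\le\xi_n\le1$, and
$$\max_{i,j}\Big\|n^{-1}\sum_t\kappa_{Y^t}\otimes\tilde X_i^t\otimes\tilde X_j^t-E(\kappa_Y\otimes X_i\otimes X_j)\Big\|_2=O_P(\xi_n).$$
Take $\hat V=\hat V(\xi_n^{1/(1+\beta)})$, computed from the reconstructions. Then Theorem 1 holds with $\varepsilon_0=\varepsilon_1=\xi_n^{\beta/(1+\beta)}$, and with constants that also depend on the $O_P$ bound.

## Appendix: Proofs

### A.1. Proof of Proposition 1

*Blockwise errors.* Put $\hat A_i=\hat D_i^{1/2}$ and $\Delta=\hat K-K$. Clipping is a projection onto a convex set containing $D_i$, so $\|\hat D_i-D_i\|_2\le\|\hat V_{ii}-D_i\|_2$. We also have
$$\|\hat A_i-A_i\|\le\|\hat D_i-D_i\|^{1/2},\qquad \|A_i\hat A_i-D_i\|_2\le\|\hat D_i-D_i\|_2. \tag{3}$$
The first inequality follows from operator monotonicity of the square root. For the second, take eigenvectors $A_i\phi=u\phi$ and $\hat A_i\psi=v\psi$. The $(\phi,\psi)$ entries of the two operators are $u(v-u)\langle\phi,\psi\rangle$ and $(v^2-u^2)\langle\phi,\psi\rangle$.

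If $\|B\|_2\le L$, then $\|\hat D_iB\hat D_j-D_iBD_j\|_2\le Le_{ij}$. Since $R_{ij}$ is feasible in Step 2, the difference $F=\hat R_{ij}-R_{ij}$ satisfies
$$\|D_iFD_j\|_2\le2(1+L)e_{ij},\qquad \|A_iFA_j\|_2^2=\langle F,D_iFD_j\rangle\le4L(1+L)e_{ij}.$$
By (3),
$$\|\hat K_{ij}-A_i\hat R_{ij}A_j\|_2\le2L\sqrt{e_{ij}},\qquad \|A_i\hat K_{ij}A_j-D_i\hat R_{ij}D_j\|_2\le Le_{ij}.$$
Consequently,
$$\|\Delta_{ij}\|_2^2\lesssim e_{ij},\qquad \|A_i\Delta_{ij}A_j\|_2\lesssim e_{ij}. \tag{4}$$
By (1) and Cauchy–Schwarz, for a suitable $c_1$ and all $|S|,|S'|\le k$,
$$\|\Delta_{SS'}\|_2\le\zeta,\qquad \|\Delta_{iS}\|_2\lesssim\sqrt{k\delta_1},\qquad \|(A\Delta A)_{SS'}\|_2\lesssim k\delta_0. \tag{5}$$

*Column errors.* Let $U_j=PI_j$ and $Q_j=U_j-I_j=-KU_j$. Both are supported on the closed neighborhood $S_j$ of $j$, and $\|U_j\|\le M$. Since $\hat CQ_j+\hat KI_j=\Delta U_j$, the column $Q_j$ is feasible in Step 3. Hence $H=H_j=\hat Q_j-Q_j$ satisfies
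$$|\hat CH|_{(k)}\le2M\zeta,\qquad |H|_1\le2|H_{S_j}|_1\le2\sqrt k\,\|H\|_2 .$$
Sort the blocks of $H$ by norm and group them $k$ at a time. This writes $H$ as a sum of $k$-sparse columns whose norms total at most $\|H\|_2+|H|_1/\sqrt k\le3\|H\|_2$. Thus
$$\|H\|_2^2/M\le\langle H,CH\rangle\le6M\zeta\|H\|_2+9\zeta\|H\|_2^2 .$$
As $\zeta\le1/(18M)$, we obtain $\|H\|_2\le12M^2\zeta$ and $\|C^{1/2}H\|_2\lesssim\zeta$.

*Bias correction.* Expanding Step 4 with $CU_j=I_j$ gives
$$\hat P_{ij}-P_{ij}=-H_i^*CH_j-(U_i+H_i)^*\Delta(U_j+H_j).$$
By the column bounds, the sparse decomposition, and (5), every term containing an $H$ has Hilbert–Schmidt norm $O(\zeta^2)$. Moreover, $\zeta^2\lesssim\min(k\sqrt{\delta_0},k^3\delta_0)$. The remaining term is
$$U_i^*\Delta U_j=I_i^*\Delta U_j+Q_i^*\Delta I_j+Q_i^*\Delta Q_j .$$
By (5), the first two summands are $O(\sqrt{k\delta_1})$ and the third is $O(\zeta)$. On its support, $Q_j=-AR_{S_jS_j}AU_j$, and $\|R_{S_jS_j}AU_j\|\le kLM$. The last bound in (5) then shows that the third summand is also $O(k^3\delta_0)$. ∎

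### A.2. Proofs of Theorem 1 and Corollary 1

It suffices to verify (1) with $\delta_m$ a constant multiple of $\varepsilon_m$. Let $(\ell,\lambda,\varepsilon)$ be either triple from Section 4.1. Then $n\lambda\ge1$ and $\ell/(n\lambda)=\varepsilon^2\le1$.

*Bias.* Put $r=\lambda(\hat T+\lambda)^{-1}\kappa_y$, so that $\|r\|\le1$. For $f\in\mathscr H$, we have $\sum_tw_tf(Y^t)=f(y)-\langle r,f\rangle$. Assumption 3 gives
$$\max_{i,j}\Big\|\sum_tw_tV_{ij}^{Y^t}-V_{ij}\Big\|_2\le L\|T^\beta r\|.$$
We claim that $E\|T^\beta r\|\le2\lambda^\beta$.

Suppose first that $\lambda\ge n^{-1/2}$, which holds when $\beta\ge1/2$. Then $E\|Tr\|\le\lambda+E\|T-\hat T\|_2\le2\lambda$. Since $\|T^\beta r\|\le\|Tr\|^\beta$, the claim follows.

For $\beta<1/2$, we use an exchangeability argument like that of Mourtada and Rosasco (2022). Let $\kappa_+$ be the feature of an independent copy of $Y$. Put $Z=n(\hat T+\lambda)$ and $Z_+=Z+\kappa_+\otimes\kappa_+$. By the Sherman–Morrison identity, $Z^{-1}\kappa_+$ equals $Z_+^{-1}\kappa_+$ times a factor in $[1,2]$. Exchangeability gives
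$$E\|T^{1/2}r\|^2\le\frac{4(n\lambda)^2}{n+1}E\langle\kappa_y,Z_+^{-2}(Z_+-n\lambda)\kappa_y\rangle\le\lambda .$$
The claim follows from $\|T^\beta r\|\le\|T^{1/2}r\|^{2\beta}$.

*Noise.* We use the inequality of Pinelis and Sakhanenko (1986). If independent centered Hilbert-valued variables satisfy $\sum_tE\|\xi_t\|^m\le m!\sigma^2h^{m-2}/2$ for all $m\ge2$, then
$$\Pr\Big(\Big\|\sum_t\xi_t\Big\|\ge u\Big)\le2\exp\{-u^2/(2\sigma^2+2hu)\}.$$
Condition on the covariates. We have $\sum_tw_t^2\le1/(n\lambda)$ and $|w_t|\le1/(n\lambda)$. Assumption 1 gives $E\|X_i^t\otimes X_j^t-V_{ij}^{Y^t}\|_2^m\le4^mm!$. Therefore $z_{ij}=\|\sum_tw_t(X_i^t\otimes X_j^t-V_{ij}^{Y^t})\|_2$ satisfies
$$(Ez_{ij}^{2\ell})^{1/(2\ell)}\lesssim\sqrt{\ell/(n\lambda)}+\ell/(n\lambda)\lesssim\varepsilon .$$
Among any $s'$ of these variables, the root mean square of the largest $s$ is at most $(s^{-1}\sum z_{ij}^{2\ell})^{1/(2\ell)}$. Its expectation is thus $\lesssim(s'/s)^{1/(2\ell)}\varepsilon$.

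Apply this with $(s',s)=(p^2,1)$ when $\ell=\ell_1$. When $\ell=\ell_0$, apply it with $(p^2,k^2)$ and, for the diagonal blocks, with $(p,k)$. The prefactor is bounded in each case.

By Markov's inequality, all these bounds hold together with probability at least $1-\eta$, up to a factor depending on $\eta$. For large $c_0$, the ball in Step 1 then contains $V_{ij}$. So $\|\hat V_{ij}-V_{ij}\|_2$ is at most $2c_0\varepsilon_1$, and also at most $\|\hat V_{ij}(\lambda_0)-V_{ij}\|_2$. This proves (1). Finally, $k^2\varepsilon_0\le r_n$ when $r_n\le1$, so the condition on $\zeta$ holds for large $c_3$. Proposition 1 gives the error bound, and the graph inclusions follow from it.

For Corollary 1, let $\|B\|_2=1$ and $f(y')=\langle V_{ij}^{y'},B\rangle$. Uniformly in $i,j,B$,
$$\langle\hat V_{ij}(\lambda),B\rangle=\langle(\hat T+\lambda)^{-1}\kappa_y,Tf\rangle+O_P(\xi_n/\lambda)=f(y)-\langle r,f\rangle+O_P(\xi_n/\lambda).$$
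Here $\lambda=\xi_n^{1/(1+\beta)}\ge n^{-1/2}$, so the first case of the bias bound applies. The total error is $O_P(\lambda^\beta)$, and Proposition 1 applies again. ∎

### A.3. Proof of Theorem 2

*The kernel.* Let $Y$ take values $(m,z,\sigma)\in\{1,2,\dots\}\times\{0,1\}\times\{\pm1\}$. Give each point mass $\frac7{16}2^{-m}$ if $z=0$, and $\frac7{16}8^{-m}$ if $z=1$. Let $u_0,u_1$ be the indicators of $z=0$ and $z=1$, and let $\psi_m(m',z,\sigma)=\sigma1\{m'=m\}$.

These functions are orthogonal in $L_2(P_Y)$. By Gram–Schmidt on point indicators, complete them to an orthogonal basis with functions $\chi_1,\chi_2,\dots$, scaled so that $|\chi_s|\le1$. Define
$$3\kappa=u_0\otimes u_0+u_1\otimes u_1+\sum_m\psi_m\otimes\psi_m+\sum_s2^{-s}\chi_s\otimes\chi_s .$$
Then $\kappa(y,y)\le1$, and $\mathscr H$ is dense in $L_2(P_Y)$. For $f\in\{u_0,u_1,\psi_m\}$, the function $f/\sqrt3$ is a unit eigenvector of $T$ with eigenvalue $Ef^2/3$. Hence
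$$\|T^{-\beta}u_z\|_{\mathscr H}\lesssim1,\qquad \|T^{-\beta}\psi_m\|_{\mathscr H}\lesssim2^{m\beta}. \tag{6}$$

*The designs.* Fix a small $c>0$, and then a smaller $\theta>0$. Each node has one active coordinate. Its other coordinates are independent of everything else and have variances $c4^{-s}$, $s\ge2$. We describe only the active coordinates.

A *path* consists of disjoint groups of nodes $G_0,G_1,\dots$. Nodes in $G_s$ have variance $cv_s$. Each node of $G_{s-1}$ has correlation $\theta_s(|G_{s-1}||G_s|)^{-1/2}$ with each node of $G_s$, and all other correlations vanish. We call $\theta_s$ a *link*. The corresponding entries of $R$ are
$$\theta_s\big/\big\{c\,(|G_{s-1}||G_s|v_{s-1}v_s)^{1/2}\big\}. \tag{7}$$
If all $|\theta_s|\le\theta$, the correlation matrix is at least $(1-2\theta)I$. If the end groups are single nodes, their CPO entry has absolute value at least $\prod_s|\theta_s|$, by the cofactor formula for a tridiagonal matrix.

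We use three designs, each with many copies of a path in which one link can be switched on or off.

(a) Take $\lfloor p/2\rfloor$ pairs. Put $x=\varepsilon_1$ and $v=(x,1)$, with switched link $\theta^2\sqrt x$.

(b) For $k\ge6$, let $h=\lfloor k/6\rfloor$ and form $\lfloor p/k\rfloor$ clusters of $k$ nodes. Put $x=\min(\varepsilon_1,1/h)$. Use group sizes $(1,h,1)$, $v=(x,1,1)$, and links $(\theta^2\sqrt{hx},\theta)$, of which the first is switched. Each cluster has $h$ candidates for $G_0$, which share $G_1$ and $G_2$.

(c) With the same clusters, put $x=\min(\varepsilon_0,h^{-2})$ and $w=\max(h^{-2},\sqrt x)$. Each cluster has one path, with sizes $(1,h,h,h,h,1)$, $v=(1,1,w,w,1,1)$, and links $(\theta,\theta,\theta^2hx/w,\theta,\theta)$. The middle link is switched.

Unused nodes are singleton groups of variance $c$. Let $V_0$ be the covariance with all $J$ switches off. Turning on switch $s$, which joins groups $G$ and $G'$, adds
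$$\Delta_s=c\theta^2x(1_G1_{G'}^\top+1_{G'}1_G^\top).$$
In every design, the links are at most $\theta$ and (7) is at most $\theta/c$. The end-to-end CPO entry of a path vanishes when its switch is off. When the switch is on, this entry is, in the three designs respectively, at least
$$\theta^2\sqrt{\varepsilon_1},\qquad\theta^3\min(\sqrt{h\varepsilon_1},1),\qquad\theta^6\min(h\sqrt{\varepsilon_0},h^3\varepsilon_0,1).$$
At least one available design therefore has separation $\gtrsim\min(r_n,1)$. Take $(\ell,\lambda)=(\ell_1,\lambda_1)$ in (a) and (b), and $(\ell_0,\lambda_0)$ in (c). Then $x\le\lambda^\beta$ and $\log(4J)\gtrsim\ell$.

*The hypotheses.* Choose $m$ with $2^{-m}<\lambda\le2^{1-m}$, and let $y=(m,1,1)$. Put $W=c\{(1-\theta)I+\theta\sum_G1_G1_G^\top\}$, where the sum is over all groups. With $\Delta_0=0$, hypothesis $s\in\{0,\dots,J\}$ is
$$V^{y'}=u_0(y')W+u_1(y')V_0+\psi_m(y')\Delta_s .$$
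Since $1_G^\top W^{-1}1_G\le1/(c\theta)$, we have $\|W^{-1/2}\Delta_sW^{-1/2}\|_2\le2\theta x$. Also $\|V_0^{-1/2}\Delta_sV_0^{-1/2}\|_2\lesssim\theta$.

For small $c$ and $\theta$, Assumptions 1 and 2 and the degree bound thus hold at every $y'$. Assumption 3 follows from (6). The covariances are injective, their tails decay geometrically in the unconditional eigenbasis, and all cross-dependence involves one coordinate per node. So Assumptions 5, 7, and 8 of Lee et al. (2023) hold as well.

For $\|F\|\le1/2$, the Kullback–Leibler divergence of $N(0,I+F)$ from $N(0,I)$ is at most $\|F\|_2^2/2$. The divergence of hypothesis $s$ from hypothesis 0 is therefore
$$\lesssim n\theta^2(2^{-m}x^2+8^{-m})\le2n\theta^2\lambda^{2\beta+1}=2\theta^2\ell .$$
If either conclusion of the theorem failed for small $c_4$, we would obtain disjoint events $F_0,\dots,F_J$ with $\Pr_s(F_s)>0.9$ for all $s$. Some $s\ge1$ would then have $\Pr_0(F_s)<0.1/J$. By data processing, its divergence would be at least $0.9\log(10J)-\log2\ge0.9\log(4J)$. This is a contradiction for small $\theta$. ∎

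### A.4. Proof of Theorem 3

The window has probability $\gtrsim\epsilon^\nu$, and $n\epsilon^\nu=p^{1+a}\delta^{-2-2a}\log^8n$. By a Chernoff bound, there are enough observations with probability at least $1-n^{-2}$. They are iid from the law conditioned on the window, and $N\asymp p^{1+a}\delta^{-2-2a}\log^6n$. Also $p\le n$ and $\log(1/\epsilon)\lesssim\log n$.

We show that, for one group and one pair, the error is $O(\delta)$ with probability at least $0.9$. Hoeffding's inequality and a union bound then show that, for every pair, most groups are accurate. Step 4 at most triples their error.

*Marginal covariances.* Let $\bar V$ be the average of $V^{y'}$ over the window, let $\bar D$ be its block diagonal, and put $S=(\bar D+\epsilon)^{1/2}$. For $y'$ in the window and $u\ge\epsilon$, we have $D_i^{y'}+u\preceq(1+2L)(\bar D_i+u)$. Hence
$$\operatorname{tr}\{D_i^{y'}(\bar D_i+u)^{-1}\}\lesssim u^{-a},\qquad \operatorname{tr}\{\bar D_i(\bar D_i+u)^{-1}\}\lesssim u^{-a}. \tag{8}$$

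Lemma 1 of Oliveira (2010) applies to iid vectors $z_t$ in a separable Hilbert space with $\|z_t\|^2\le h$ and $\|Ez_t\otimes z_t\|\le1$. It states that
$$\Pr\Big(\Big\|N^{-1}\sum_{t\le N}z_t\otimes z_t-Ez_1\otimes z_1\Big\|\ge u\Big)\le4N^2\exp\Big\{-\frac{Nu^2}{16h+8hu}\Big\}.$$
Apply it to $S_i^{-1}X_i$, truncated at $h\asymp\epsilon^{-a}\log n$. By (8) and conditional Gaussianity, truncation occurs with probability at most $n^{-10}$ and changes the second moment by $O(n^{-4})$. Thus, with probability at least $0.95$,
$$\eta:=\|S^{-1}(\hat S^2-S^2)S^{-1}\|\lesssim(\epsilon^{-a}\log^2n/N)^{1/2}\lesssim\delta p^{-1/4}/\log^2n ,$$
where the last step uses $a\le1/2$. From now on we condition on a batch 0 with this property. In particular, $\eta\le1/3$ and $\|\hat S\|\le2$.

Put $F=\hat S^{-1}(\hat S^2-S^2)S^{-1}$, so that $\|F\|\le2\eta$. Solving $\hat S(\hat S-S)+(\hat S-S)S=\hat S^2-S^2$ gives
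$$\hat SS^{-1}-I=\int_0^\infty\hat Se^{-u\hat S}Fe^{-uS}\,du .$$
The integrand has norm at most $2\eta\min(2,1/u)e^{-u\sqrt\epsilon}$. So $B=\hat SS^{-1}$ and $B'=\hat S^{-1}S=(B^*)^{-1}$ are both within $\eta'\lesssim\delta p^{-1/4}/\log n$ of the identity.

Call an eigenvector *active* if its level is at most $\log_2(1/\epsilon)$. Its eigenvalue satisfies $\mu>2\epsilon$. By the min–max principle, the corresponding eigenvalue of $\bar D_i$ is at least $3\mu/4-\epsilon\ge\mu/4$. By (8), each node has $O(2^{al})$ active eigenvectors of level at most $l$. Therefore each node has $O(\epsilon^{-a})$ active coordinates, and the mask keeps $O(\epsilon^{-a}\log n)$ entries per block.

*Bias.* Let $\bar K=\mathcal M(\hat S^{-1}\bar V\hat S^{-1})$. Write $\approx$ for equality up to $O(\delta)$ in Hilbert–Schmidt norm, and recall that $p\sqrt\epsilon=\delta$. Since $\|S-A\|\lesssim\sqrt\epsilon$ and $\|R\|_2\le Lp$, we have $SRS\approx K$.

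On the mask, products of eigenvalues satisfy $\mu\mu'>\epsilon$. Also $\|\bar V_{ij}-S_i^2R_{ij}S_j^2\|_2\lesssim\epsilon$ for $i\ne j$. Hence $\bar K\approx\mathcal M(B'KB'^*)$.

Off the mask, entries joining different nodes have $\mu\mu'\le16\epsilon$. Hence $BKB^*\approx\hat SR\hat S\approx\mathcal M(BKB^*)$. Together these give
$$\bar K-K\approx\Xi:=\mathcal M(B'KB'^*-BKB^*)+BKB^*-K .$$
On operators with zero diagonal blocks, $\mathcal M$ is a sum of $O(\log n)$ two-sided projections, one for each row level. So $\|\Xi\|\lesssim\eta'\log n\lesssim\delta p^{-1/4}$. Since $B$ and $B'$ are block diagonal, we also have $\|\Xi I_j\|_2\lesssim\eta'\|KI_j\|_2$.

With $(\tau_s,\phi_s)$ the eigenpairs of $D_j$, the bound $\|K\|\le M$ and Cauchy–Schwarz give
$$\|KI_j\|_2^2\le M\sum_s\sqrt{\tau_s}\,\|RI_j\phi_s\|\le ML\sqrt p .$$
It follows that $\bar C=I+\bar K$ has spectrum in $[1/(2M),2M]$ and that $\|\bar KI_j\|_2\lesssim p^{1/4}$. Using $PI_j=I_j-PKI_j$, we obtain
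$$\|(\bar C^{-1}-P)I_j\|_2\le2M\|(\bar K-K)PI_j\|_2\lesssim\delta .$$

Put $G=EG_m=I-\bar C/(2M)$, $g=1-1/(2M)$, and $\varrho=1-1/(4M^2)$. Then $\|G\|\le\varrho$, and telescoping gives
$$\|(G^s-g^sI)I_j\|_2\lesssim s\varrho^sp^{1/4}. \tag{9}$$
Since $\bar C^{-1}=(2M)^{-1}\sum_{s\ge0}G^s$, taking $m_*$ to be a large multiple of $\log n$ yields $\|E\tilde P_{ij}-P_{ij}\|_2\lesssim\delta$ for $i\ne j$.

*Variance.* We work on the active coordinates, outside which every $G_m$ equals $gI$. Identify $\mathcal M$ with its zero-one matrix. Let $\Pi_i$ project onto the coordinates of node $i$, and let $1_i$ be its diagonal. Define
$$\Psi W=GWG,\qquad\Phi W=E\{(G_1-G)W(G_1-G)\}.$$
Both maps are self-adjoint and preserve positive semidefiniteness.

Given $Y$ in the window, $Z=\hat S^{-1}X$ is Gaussian, and its covariance has bounded operator norm. The masked part of this covariance varies with $Y$ by $O(\delta)$ in Hilbert–Schmidt norm. The law of total variance therefore gives $\operatorname{var}(Z^\top FZ)\lesssim\|F\|_2^2$ for every matrix $F$ supported on the mask.

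Take $F=\mathcal M(uv^\top)$ and sum over eigenvectors. For $W,W'\succeq0$, this gives
$$\langle W',\Phi W\rangle\lesssim N^{-1}(\operatorname{diag}W')^\top\mathcal M\operatorname{diag}W,\qquad \|\Phi W\|_2\lesssim N^{-1}\|\mathcal M\operatorname{diag}W\| . \tag{10}$$
The second bound follows from the first with $W'=\Phi W$.

By (9), $\operatorname{diag}(\Psi^s\Pi_i)\lesssim\varrho^s(1_i+w)$ entrywise, for a nonnegative vector $w$ with sum at most $\sqrt p$. For any two such vectors $w,w'$, the counts above give
$$\begin{aligned}
\|\mathcal M\|^2&\lesssim p^2\epsilon^{-a}\log n,\\
\|\mathcal M(1_i+w)\|^2&\lesssim p\epsilon^{-2a}\log n+p^2\epsilon^{-a},\\
(1_i+w)^\top\mathcal M(1_j+w')&\lesssim\epsilon^{-a}\log n+\sqrt p\,\epsilon^{-a}+p .
\end{aligned}$$
Put $\Lambda=p^{1+a}\delta^{-2a}\log n$. As $a\le1/2$, these three quantities are $O(\Lambda^2)$, $O(\Lambda^2)$, and $O(\Lambda)$. Moreover, $\Lambda/N\lesssim\delta^2$. In particular, for small $\delta$, (10) gives $\|(\Psi+\Phi)W\|_2\le\varrho\|W\|_2$ whenever $W\succeq0$.

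By independence of the batches,
$$E\|\Pi_i(G_1\cdots G_m-G^m)\Pi_j\|_2^2=\langle\Pi_i,\{(\Psi+\Phi)^m-\Psi^m\}\Pi_j\rangle.$$
Expanding by the first and last occurrence of $\Phi$, this equals
$$\sum_{s+s'=m-1}\langle\Psi^s\Pi_i,\Phi\Psi^{s'}\Pi_j\rangle+\sum_{s+s'+s''=m-2}\langle\Phi\Psi^s\Pi_i,(\Psi+\Phi)^{s''}\Phi\Psi^{s'}\Pi_j\rangle\lesssim m^2\varrho^m\delta^2 .$$
Minkowski's inequality over $m$ gives $E\|\tilde P_{ij}-E\tilde P_{ij}\|_2^2\lesssim\delta^2$. Markov's inequality completes the proof. ∎

### A.5. Proof of Theorem 4

Again $c$ is small, and $\theta$ is chosen smaller afterwards. Unused nodes are independent with a fixed law. For $x\in(0,1]$, let $\psi_x(y')=(1-|y'-y|^b/x)_+$. This function has Hölder constant $1/x$, and its support has probability $O(x^\nu)$.

A node with at most $2x^{-a}$ coordinates and covariance at most $cxI$ meets the trace conditions of Assumptions 1 and 4, because $v/(v+u)\le(v/u)^a$.

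**Part (i).** Let $x=n^{-1/(1+a+\nu)}$ and $d=\lceil x^{-a}\rceil$. Give node 1 the covariance $cxI_d$, and give node 2 one coordinate of variance $c$. Let their correlation vector be $\theta\psi_x(y')(x/d)^{1/2}\sigma$, where $\sigma\in\{\pm1\}^d$. The assumptions hold, and
$$P_{12}^y=-\theta(x/d)^{1/2}\sigma/(1-\theta^2x).$$
Changing one sign changes the law of the sample by a divergence $\lesssim n\theta^2x^{1+\nu}/d\le\theta^2$. By Pinsker's inequality, under a uniform $\sigma$ every rule misclassifies each sign with probability at least $0.4$. It therefore misclassifies at least $d/10$ signs with probability at least $0.3$. Applied to the signs of an estimator, this forces an error $\gtrsim\sqrt x$.

**Part (ii).** Choose $\tau\in(0,1)$ with $1/\omega-2\nu<1+a-\tau$, and a fixed integer $m>2/\tau$. Put $N=\lceil p^{1+a-\tau}\rceil$ and $\psi=\psi_{1/p^2}$. With probability tending to one, at most $N$ observations have $\psi(Y^t)>0$.

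*A skeleton.* Take four *visible* vertices $1,\dots,4$, and two disjoint paths of $m$ *hidden* vertices each. Join 1 to 3 and 2 to 4. Join 3 to the start of both paths, and 4 to the end of both. Let $\mathcal A_\pm$ be the adjacency matrix, with sign $\pm$ on the edge between the second path and vertex 4. Put
$$\Sigma_\pm=(1-3\theta)I+\theta\mathcal A_\pm,\qquad H_\pm=\Sigma_\pm^{-1}-I\succeq0 .$$
After eliminating the hidden vertices, the $(3,4)$ entry of the Schur complement is a nonzero multiple of $1\pm1$. The Schur complement is tridiagonal in the order $1,3,4,2$. Hence $(H_-)_{12}=0$, while $(H_+)_{12}$ is a nonzero constant.

*The laws.* Vertices 1 and 2 correspond to nodes 1 and 2, with one coordinate each. Every other vertex receives $h=\lfloor(p-2)/(2m+2)\rfloor$ nodes with $\lceil p^a\rceil$ coordinates each. It thus has $d\asymp p^{1+a}$ coordinates in total.

Attach to each vertex $s$ a vector $v_s$ in its coordinates. For visible vertices, $v_s$ is the constant unit vector. For hidden vertices, it is a parameter. Let $U$ have columns $v_s$, and put $\Omega=I+UH_\pm U^\top$. Let $\Sigma_0=I+UK_0U^\top$, where $K_0$ keeps only the visible principal submatrix of $\Sigma_\pm-I$. The matrix $\Sigma_0$ depends on neither the sign nor the parameters.

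Given $Y=y'$, draw
$$Z\sim N\big(0,\ \psi(y')\Omega^{-1}+\{1-\psi(y')\}\Sigma_0\big).$$
Obtain $X$ by multiplying nodes 1 and 2 by $\sqrt c$, and the others by $\sqrt{c/p}$.

Call the parameters *good* if every hidden $v_s$ has $\|v_s\|^2\le2$, and its part in each node has squared norm at most $4/h$. Put $K_1=\Sigma_\pm-I$ and $\mathcal E=U^\top U-I$. Direct multiplication shows that
$$\Omega^{-1}=I+U\tilde KU^\top,\qquad \tilde K=(I-K_1\mathcal E)^{-1}K_1 .$$
For good parameters, $\|\tilde K\|\le12\theta$. Rows 1 and 2 of $K_1\mathcal E$ vanish, so $\tilde K$ agrees with $K_0$ in these rows.

Thus the covariance blocks involving nodes 1 and 2 do not depend on $y'$. Every other block is a constant plus $\psi(y')$ times an operator of Hilbert–Schmidt norm $O(\theta/p^2)$. Moreover, $\|R_{ij}\|_2\lesssim\theta/c$ and $\|C^{y'}-I\|\lesssim\theta$. So the assumptions hold, and $P_{12}^y=(1-3\theta)(H_\pm)_{12}$.

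An observation with $\psi>0$ can be simulated as $\sqrt\psi\,Z'+\sqrt{1-\psi}\,Z''$, where $Z'\sim N(0,\Omega^{-1})$ and $Z''\sim N(0,\Sigma_0)$ are independent. It therefore suffices to find priors, asymptotically supported on good parameters, under which $N$ draws from $N(0,\Omega^{-1})$ do not reveal the sign.

*The priors.* Under $\gamma$, let the hidden $v_s$ be independent $N(0,I_d/d)$. Define
$$\pi_\pm(dv)\propto(\det\Omega)^{-N/2}\gamma(dv).$$
We have $\det\Omega\ge1$ always, and $\det\Omega=O(1)$ when all $\|v_s\|^2\le2$. Hence $d\pi_\pm/d\gamma\le e^{O(N)}$. Since $N=o(d)$, chi-square tail bounds give $\max_s\|v_s\|^2\le2$ with $\pi_\pm$-probability tending to one.

The density depends only on the norms $\|v_s\|$, so the directions remain uniform. Each node has $\lceil p^a\rceil$ coordinates, so another chi-square bound and a union bound show that the parameters are good with probability tending to one.

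*The mixtures.* Let $\mathbf Z$ be the data matrix with $N$ rows, let $\mathbf Z_s$ be its part at vertex $s$, and put $g_s=\mathbf Z_sv_s$. Take as reference measure the product of $\gamma$ and the standard Gaussian law of $\mathbf Z$. The determinant in the prior cancels the one in the likelihood. So the joint density of $(v,\mathbf Z)$ is proportional to
$$\exp\{-\tfrac12g^\top(H_\pm\otimes I_N)g\}.$$

The data consist of $g_1,\dots,g_4$ and their orthogonal remainder $\mathbf Z^\perp$. Under the reference measure, given $\mathbf Z^\perp$, the $g_s$ are independent $N(0,W_s)$. Here $W_s=I$ for visible $s$, and $W_s=\mathbf Z_s\mathbf Z_s^\top/d$ for hidden $s$.

Let $F$ be block diagonal with blocks $W_s^{-1}-I$ for hidden $s$. Write $\boldsymbol\Sigma=\Sigma_\pm\otimes I_N$, with visible and hidden parts indexed by $\mathrm v$ and $\mathrm h$. Gaussian integration shows that the mixture density of $\mathbf Z^\perp$ is proportional to
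$$\prod_s(\det W_s)^{-1/2}\,\det(I+\boldsymbol\Sigma_{\mathrm{hh}}F)^{-1/2}.$$
This does not depend on the sign, so $\mathbf Z^\perp$ has the same law under both mixtures. Given $\mathbf Z^\perp$, the vector $(g_1,\dots,g_4)$ is centered Gaussian with covariance
$$\Gamma_\pm=\boldsymbol\Sigma_{\mathrm{vv}}-\boldsymbol\Sigma_{\mathrm{vh}}F(I+\boldsymbol\Sigma_{\mathrm{hh}}F)^{-1}\boldsymbol\Sigma_{\mathrm{hv}} .$$

Given good parameters, $\mathbf Z_s\mathbf Z_s^\top$ is a standard Wishart matrix plus a bounded multiple of $zz^\top$, where $z\sim N(0,I_N)$. The usual singular value bound for Gaussian matrices gives $\|F\|\lesssim\sqrt{N/d}$ with probability tending to one. On this event, the spectrum of $\Gamma_\pm$ lies in $[1/4,2]$.

The series $F(I+\boldsymbol\Sigma_{\mathrm{hh}}F)^{-1}=\sum_{l\ge0}F(-\boldsymbol\Sigma_{\mathrm{hh}}F)^l$ does not connect the two paths. The sign therefore affects only the $(3,4)$ and $(4,3)$ blocks of $\Gamma_\pm$, through the block of this series that joins the ends of the second path. Only terms with $l\ge m-1$ contribute to that block. Hence
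$$\|\Gamma_+-\Gamma_-\|_2^2\lesssim N\|F\|^{2m}\lesssim N(N/d)^m\lesssim p^{2-m\tau}\to0 .$$
By the Gaussian divergence bound in A.3 and Pinsker's inequality, the total variation distance between the two mixtures tends to zero. Conditioning the priors on good parameters changes this distance by $o(1)$. ∎
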